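\documentclass{article}
\usepackage{times}
\usepackage[letterpaper,textwidth=5.5in,textheight=9in,centering]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm,booktabs,enumitem}
\setlist[itemize]{itemsep=1pt,topsep=2pt,leftmargin=*}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Rad}{\mathfrak{R}}
\DeclareMathOperator{\sign}{sign}
\newcommand{\takeaway}[1]{\par\smallskip\noindent\fbox{\parbox{\dimexpr\linewidth-2\fboxsep-2\fboxrule\relax}{\textbf{Takeaway.}~#1}}\par\smallskip}

\title{On the Statistical Price of Learning\\ Expand-and-Sparsify Representations}
\author{Claude}
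\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An expand-and-sparsify layer projects a unit vector in $\R^d$ onto $m$ unit rows and keeps the $k$ largest coordinates. For random rows and a readout with $\sqrt k\|w\|_2\le B$, Asghari, Ram and Sinha bound the Rademacher complexity on $n$ points by $B/\sqrt n$ and the estimation error in classification by $O((B^2/n)^{1/4})$. We determine what becomes of these bounds when the rows are learned, for both binary and value-passing codes. Let $k\ge2$ and $b=m/k\ge2$ be integers. Up to logarithmic factors, and for worst-case inputs in dimension $d\ge5+\log_2k$, we show that
(i)~every layer is within $L^2$ distance $O(Bk'^{-1/4})$ of one with $k'$ active units out of $bk'$, and the exponent is optimal;
(ii)~for $n\ge db$ the Rademacher complexity is $B\min\{(db/n)^{1/4},k^{1/4}(db/n)^{1/2}\}$;
(iii)~for $B\ge1$ and $n\ge B^4db$, if such a layer computes the log-odds, the minimax excess classification risk is $\min\{(B^4db/n)^{1/6},(dm/n)^{1/2}\}$; and
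(iv)~learned local winner-take-all layers, and learned top-$k$ layers with $\|w\|_\infty\le B/k$, keep the exponents $1/2$ and $1/4$ of random rows.
The upper bounds hold in every dimension. In short, guarantees that do not depend on the width survive learning the expansion, but with polynomially slower rates, and no algorithm avoids the loss.
\end{abstract}

\section{Introduction}

The units of a top-$k$ layer compete. Whether one of them fires depends on how many others are ahead of it, so its response is shaped by every row of the weight matrix. \emph{Expand-and-sparsify} (EaS) representations \citep{dt} are the simplest model with this property: an expansion $M\in\R^{m\times d}$, a selection of the $k$ largest coordinates, and a linear readout $w$.

\citet{ars} train such layers with a fixed fraction $k/m$ of active units. On tabular tasks they find them close to dense ReLU layers and to local winner-take-all (LWTA) layers. They also prove a guarantee for a random $M$ and a binary code. With $\|w\|_2\le R$ and $B=R\sqrt k$, it bounds the Rademacher complexity by $B/\sqrt n$ and the estimation error by $O((B^2/n)^{1/4})$, whatever the width. They note that it covers neither a learned $M$ nor a value-passing code. Counting parameters covers both, but gives $\widetilde O(B\sqrt{dm/n})$, which is vacuous once the layer has more parameters than there are samples.

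\paragraph{The question.} We ask how far this guarantee extends: \emph{(i)~does the norm of the readout still control a learned layer of any width, and (ii)~if so, at what rate?}

\paragraph{Approach.} For the upper bounds we subsample the rows. In a sample with $k'$ active units, the cutoff between active and inactive units moves by about $\sqrt{k'}$ places, and a readout bounded in Euclidean norm may put all its weight on those places. The lower bounds turn this into a construction. A small group of \emph{reporter} units carries the readout. Most other units are \emph{voters}, which have readout zero and serve only to push the reporters across the cutoff. A vote won by a fraction $1/u$ moves about $k/u$ reporters, and so changes the output by about $B/\sqrt u$. This square root is the source of all the new exponents.

\begin{table}[t]
\centering\small
\caption{Rates for wide layers with $b=m/k$, up to logarithms, under the assumptions of Section~\ref{sec:results}. The last column assumes that the log-odds is in the class. The middle row is tight for worst-case inputs when $d\ge5+\log_2k$. The other rows are upper bounds.}
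\label{tab:summary}
\begin{tabular}{lccc}
\toprule
layer & narrowing to $k'$ & Rademacher & excess risk\\
\midrule
top-$k$, fixed $M$ \citep{ars} & & $Bn^{-1/2}$ & $(B^2/n)^{1/4}$\\
top-$k$, learned $M$ & $Bk'^{-1/4}$ & $B(db/n)^{1/4}$ & $(B^4db/n)^{1/6}$\\
LWTA or boxed top-$k$, learned $M$ & $Bk'^{-1/2}$ & $B(db/n)^{1/2}$ & $(B^2db/n)^{1/4}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Findings} (Table~\ref{tab:summary}). Here $b=m/k\ge2$ is an integer and $k\ge2$. Claims of optimality are up to logarithms, for worst-case inputs with $d\ge5+\log_2k$.
\begin{itemize}
\item \textbf{A wide layer can be narrowed, but slowly.} At fixed sparsity, $O((B/\epsilon)^4)$ active units reproduce any layer to $L^2$ error $\epsilon$. The exponent $4$ is optimal (Section~\ref{sec:narrow}).
\item \textbf{Learning $M$ halves the Rademacher exponent.} For $n\ge db$ we determine the complexity at every width. It grows like $k^{1/4}$ until $dm=n$, and then stays at $B(db/n)^{1/4}$ (Section~\ref{sec:rad}).
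\item \textbf{Every learner pays.} For $B\ge1$, $n\ge B^4db$ and wide layers, the minimax excess risk is $(B^4db/n)^{1/6}$. Minimizing the logistic loss at a suitably reduced width attains it (Section~\ref{sec:minimax}).
\item \textbf{The loss needs both global competition and a concentrated readout.} LWTA keeps the exponents of a fixed $M$. So does top-$k$ with the box constraint $\|w\|_\infty\le B/k$ (Section~\ref{sec:controls}).
\item \textbf{The loss appears in other settings.} For wide enough layers, a polynomial loss occurs in every fixed dimension $d\ge4$. For binary codes with $d\ge1+24\log n$, the Rademacher exponent $1/4$ also occurs for uniform inputs (Section~\ref{sec:carry}).
\end{itemize}

\paragraph{Scope.} These results concern one layer with a scalar output, and they are statistical: we make no claim about what gradient descent finds. Related work is in Appendix~\ref{app:related}, and the proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

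\section{Problem Setup}

\paragraph{The model.} Fix integers $d\ge2$, $b\ge2$ and $k\ge1$, and let $m=bk$. The inputs $x$ and the rows $\theta_1,\dots,\theta_m$ of $M$ lie on $\Sph^{d-1}$. A layer selects a set $T(x)$ of $k$ active units and outputs
\[
f(x)=\sum_{j\in T(x)}w_j\quad\text{(binary)},\qquad
f(x)=\sum_{j\in T(x)}w_j\,\theta_j\cdot x\quad\text{(value-passing)}.
\]
Top-$k$ selects the $k$ largest pre-activations $\theta_j\cdot x$. LWTA \citep{lwta} selects the largest in each of $k$ consecutive blocks of size $b$. Ties go to the smaller index. Every statement holds for either code unless we say otherwise.

\paragraph{Three classes.} In each class the rows are arbitrary unit vectors, and $b$ is suppressed from the notation.
\begin{itemize}
\item $\cT_k(B)$ consists of the top-$k$ layers with $\|w\|_2\le B/\sqrt k$. For the binary code it is the union over $M$ of the class of \citet{ars}.
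\item $\cL_k(B)$ consists of the LWTA layers with $\|w\|_2\le B/\sqrt k$.
\item $\cT^\infty_k(B)$ consists of the top-$k$ layers with $\|w\|_\infty\le B/k$.
\end{itemize}
All three satisfy $|f|\le B$.

\paragraph{Complexity and risk.} For $S=(x_1,\dots,x_n)$ and independent uniform signs $\varepsilon_i$, let
\[
\widehat\Rad_S(\cF)=\E\sup_{f\in\cF}\frac1n\sum_{i=1}^n\varepsilon_if(x_i),\qquad \Rad_n(\cF)=\sup_S\widehat\Rad_S(\cF).
\]
In classification, $X\sim\mu$ and $Y\in\{\pm1\}$. The log-odds $f^*$ is defined by $\Pr(Y=1\mid X=x)=\eta_{f^*}(x)$, where $\eta_f=1/(1+e^{-f})$. We write $L(f)$ for the error probability of $\sign f$ and $L^*$ for the Bayes risk. The minimax excess risk is
\[
\cE_n(\cF)=\inf_{\hat f}\ \sup_{\mu,\ f^*\in\cF}\ \E L(\hat f)-L^*.
\]
The infimum is over all estimators based on $n$ i.i.d.\ examples, whether or not they output a layer.

\paragraph{Conventions.} We write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm and $\|\cdot\|_n$ for its empirical version. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Estimators are assumed measurable.

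\section{Main Results}\label{sec:results}

\subsection{A wide top-$k$ layer can be narrowed, at half the usual exponent}\label{sec:narrow}

Maurey's sampling argument approximates an average of bounded functions by $k'$ of them, with error $O(k'^{-1/2})$ \citep{pisier,barron}. It does not apply directly to top-$k$, since removing a row changes the responses of the others.

\begin{theorem}\label{th:narrow}
(a) For every $f\in\cT_k(B)$, every distribution $\mu$ and every integer $k'\ge1$, there is $g\in\cT_{k'}(2B)$ with $\|f-g\|_\mu\le6Bk'^{-1/4}$.

(b) If $k\ge2$ and $d\ge5+\log_2k$, there are $f\in\cT_k(B)$ and $\mu$ such that $\|f-g\|_\mu\ge cBk^{-1/4}$ for every layer $g$ of width at most $cm/\log^5(dm)$. Here $g$ may use top-$j$ for any $j$, LWTA or ReLU, in binary or value-passing form, with arbitrary rows and an unbounded readout.
\end{theorem}

\takeaway{At fixed sparsity, width $O(b(B/\epsilon)^4)$ reproduces a layer of any width to error $\epsilon$. No smaller exponent works in all dimensions.}

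\subsection{Learning the expansion turns $n^{-1/2}$ into $n^{-1/4}$}\label{sec:rad}

\begin{theorem}\label{th:rad}
Let $n\ge db$ and $K=\min\{k,\,n/(db)\}$.

(a) $\Rad_n(\cT_k(B))\le CBK^{1/4}\sqrt{db\log n/n}$.

(b) If $k\ge2$ and $d\ge5+\log_2K$, then $\Rad_n(\cT_k(B))\ge cBK^{1/4}\sqrt{db/n}\,/\log^2(2K)$.
\end{theorem}

Part (a) improves on parameter counting by a factor of order at least $k^{1/4}$, and it is bounded uniformly in $k$. For comparison, dense ReLU layers with the same width and the same bound on $\|w\|_2$ have complexity $O(B\sqrt{b/n})$, because their readouts satisfy $\|w\|_1\le B\sqrt b$ \citep{nts}.

\takeaway{Once $dm\ge n$, further width adds no worst-case complexity, up to logarithms. The level reached is $B(db/n)^{1/4}$ when $d\ge5+\log_2n$.}

\subsection{No learner beats $n^{-1/6}$, and a narrow logistic fit attains it}\label{sec:minimax}

A large Rademacher complexity only rules out uniform convergence at a faster rate. The next result applies to every algorithm.

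\begin{theorem}\label{th:minimax}
Let $B\ge1$ and $n\ge B^4db$, and put
\[
\kappa=\min\Big\{k,\Big(\frac{B^2n}{db}\Big)^{2/3}\Big\},\qquad
\Psi=\sqrt{\frac{db\kappa}{n}}=\min\Big\{\Big(\frac{B^4db}{n}\Big)^{1/6},\Big(\frac{dm}{n}\Big)^{1/2}\Big\}.
\]
(a) Let $\hat f$ minimize the average logistic loss over $\cT_{\lceil\kappa\rceil}(2B)$ to within $1/n$. For every distribution with $f^*\in L^2(\mu)$,
\[
\E L(\hat f)-L^*\le\underbrace{C\Psi\sqrt{\log n}}_{\text{estimation error}}+\underbrace{2\inf_{f\in\cT_k(B)}\|f-f^*\|_\mu}_{\text{approximation error}}.
\]
(b) If $k\ge2$ and $d\ge5+\log_2\kappa$, then $\cE_n(\cT_k(B))\ge c\Psi/\log^2(2\kappa)$.
\end{theorem}

Part (a) is a counterpart, for a learned $M$, of the guarantee of \citet{ars}. In part (b) the approximation error is zero, so the whole loss lies in the estimation term.

\takeaway{For wide layers in dimension $d\ge5+\log_2n$, excess risk $\epsilon$ requires and is achieved with about $B^4db/\epsilon^6$ samples. With a fixed $M$, $O(B^2/\epsilon^4)$ suffice.}

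\subsection{Local competition, or a box constraint, restores the exponents}\label{sec:controls}

\begin{theorem}\label{th:controls}
Let $\cF_k(B)$ denote either $\cL_k(B)$ or $\cT^\infty_k(B)$.

(a) For every $f\in\cF_k(B)$, every $\mu$ and every integer $k'\ge1$, there is $g\in\cF_{k'}(2B)$ with $\|f-g\|_\mu\le2Bk'^{-1/2}$.

(b) If $n\ge db$, then $\Rad_n(\cF_k(B))\le CB\sqrt{db/n}\,\log^{3/2}n$.

(c) If $B\ge1$ and $n\ge B^2db$, then $\cE_n(\cF_k(B))\le C(B^2db/n)^{1/4}\sqrt{\log n}$.
\end{theorem}

The classes $\cT_k(B)$ and $\cL_k(B)$ have the same parameters, the same constraint and the same number of active units. By Theorem~\ref{th:rad}(b), their Rademacher complexities can nonetheless differ by a factor $k^{1/4}$, up to logarithms. The box constraint is natural here: the averaging weights in the analysis of \citet{ars} satisfy it with $B=\|f^*\|_\infty$.

\takeaway{Competing within blocks, or bounding each readout weight separately, gives back the exponents of a fixed $M$.}

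\section{The slow rates carry over to fixed dimension and to uniform inputs}\label{sec:carry}

\paragraph{Fixed dimension.} The lower bounds above let $d$ grow logarithmically. Without that, we obtain exponents that tend to $1/4$ and $1/6$ as $d$ increases.

\begin{theorem}\label{th:fixed}
For each $d\ge4$ there are $c_d,C_d>0$ such that, for all $n\ge1$, $B\ge1$ and $k\ge C_dn^2$,
\[
\Rad_n(\cT_k(B))\ge c_d\,n^{-\frac{d-1}{4d-8}},\qquad \cE_n(\cT_k(B))\ge c_d\,n^{-\frac{d-1}{6d-10}}.
\]
\end{theorem}

These exponents are strictly below $1/2$ and $1/4$. Hence the rates for a fixed $M$ cannot be extended to learned layers of all widths, even at the cost of a factor depending arbitrarily on $d$, $b$ and $B$.

\paragraph{Uniform inputs.} For the binary code, the Rademacher exponent does not depend on a special placement of the inputs.

\begin{theorem}\label{th:uniform}
Let $n\ge2$, $d\ge1+24\log n$ and $k\ge Cn\log^{3/2}n$. Let $S$ consist of $n$ independent uniform points of $\Sph^{d-1}$. For the binary code, $\E\,\widehat\Rad_S(\cT_k(B))\ge cBn^{-1/4}\log^{-1/8}n$.
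\end{theorem}

\takeaway{Wide top-$k$ layers are polynomially harder to learn than LWTA layers in every dimension $d\ge4$.}

\section{Concluding Remarks}

We asked whether the width-independent guarantee for random EaS layers extends to learned ones. It does, but the Rademacher exponent falls from $1/2$ to $1/4$ and the classification exponent from $1/4$ to $1/6$. Both new exponents are optimal among bounds that hold in all dimensions. The cause is that a unit with readout zero costs nothing under the norm, yet still influences which units fire.

\paragraph{Limitations.}
\emph{Dimension.} In fixed dimension our upper and lower exponents differ by $O(1/d)$.
\emph{Full-width training.} The optimal estimator uses a reduced width. For logistic loss minimization at arbitrary width, inserting Theorem~\ref{th:rad} into the argument of \citet{ars} gives the exponent $1/8$, and we do not know whether that is tight.
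\emph{Practice.} The hard layers have nearly parallel rows and our constants are large. We do not offer them as an explanation of the train--test gaps measured by \citet{ars}, which are similar for top-$k$ and LWTA.

\section*{Reproducibility statement}
There are no experiments. Apart from textbook facts, the proofs use one external result, which is stated in the proof of Lemma~\ref{lem:mle}.

\appendix

\section{Related work}\label{app:related}

\paragraph{Guarantees for EaS.} \citet{dt} prove approximation bounds, and \citet{sinha} proves classification rates, for rows drawn at random. The closest result to ours is the excess risk bound of \citet{ars}, whose norm constraint and fixed-fraction regime we adopt.

\paragraph{Generalization with sparse activations.} \citet{adkm} and \citet{li} study ReLU networks that are promised to activate at most $k$ units per input. \citet{li} obtain nearly tight Rademacher bounds, of order $B\sqrt{b/n}$ in our notation, under a box constraint on the readout. Their units do not compete. We borrow their device of assigning separate groups of units to separate regions of the input, which produces the factor $b$ in our lower bounds. \citet{gnr} treat top-$k$ mixtures of experts by covering the parameters of every expert. We know of no earlier width-independent bound, or matching lower bound, for a learned top-$k$ layer.

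\paragraph{Competition as depth.} \citet{maass} showed that one $k$-winner-take-all gate can simulate a two-layer threshold circuit, and the idea of letting units vote through the cutoff goes back to that work. Norm-based bounds whose exponents worsen with depth appear in \citet{bartlett}. What we add is the exact exchange between the margin of the vote and the norm of the readout, together with its converse, Theorem~\ref{th:narrow}(a).

\paragraph{Votes with a margin.} Lemma~\ref{lem:votes} is the standard minimax and sampling argument from boosting \citep[see][]{freund}. \citet{aghm} study how many points can be labeled arbitrarily by votes with a given margin, and connect this to discrepancy. Lemma~\ref{lem:slab} is a form of the halfspace discrepancy bound of \citet{alexander}. We give a Fourier proof in the style of \citet{beck}, because we need constants polynomial in the dimension.

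\section{Proofs of the upper bounds}\label{app:upper}

We prove the theorems first and the two supporting lemmas afterwards.

\begin{proof}[Proof of Theorems~\ref{th:narrow}(a) and~\ref{th:controls}(a)]
Let $f$ be a top-$k$ layer in $\cT_k(B)$ or $\cT_k^\infty(B)$. Draw $m'=bk'$ indices from $\{1,\dots,m\}$ independently and uniformly, and sort them as $J_1\le\dots\le J_{m'}$. Let $g$ be the top-$k'$ layer with rows $\theta_{J_p}$ and readout $w'_p=(k/k')w_{J_p}$.

Put $A(x)=\{p:J_p\in T(x)\}$, and let $\tilde g(x)$ be the output of the new layer when $A(x)$ is used as its active set. Then $\tilde g(x)$ is a sum of $m'$ i.i.d.\ terms, and
\begin{equation}\label{eq:var}
\E\tilde g(x)=f(x),\qquad \operatorname{Var}\tilde g(x)\le\frac{k}{k'}\sum_{j\in T(x)}w_j^2\le\frac{B^2}{k'}.
\end{equation}
Since the indices are sorted, $A(x)$ is an initial segment of the ranking in the new layer, ties included. So is the true active set of $g$. The two sets therefore differ in exactly $\Delta(x)=\big||A(x)|-k'\big|$ units. As $|A(x)|$ is binomial with mean $k'$, we have $\E\Delta(x)^2\le k'$.

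Suppose $f\in\cT_k(B)$. By Cauchy--Schwarz, $|g(x)-\tilde g(x)|^2\le\|w'\|_2^2\,\Delta(x)$. Also $\E\|w'\|_2^2=(k/k')\|w\|_2^2\le B^2/k'$. By Markov's inequality, each of
\[
\|w'\|_2^2\le\frac{4B^2}{k'},\qquad \|\tilde g-f\|_\mu^2\le\frac{4B^2}{k'},\qquad \int\Delta\,d\mu\le4\sqrt{k'}
\]
fails with probability at most $1/4$. For a draw satisfying all three, $g\in\cT_{k'}(2B)$ and $\|f-g\|_\mu\le2Bk'^{-1/2}+4Bk'^{-1/4}\le6Bk'^{-1/4}$.

Suppose $f\in\cT^\infty_k(B)$. Then $g\in\cT^\infty_{k'}(B)$ and $|g-\tilde g|\le(B/k')\Delta$. With (\ref{eq:var}), this gives $\E\|f-g\|_\mu^2\le4B^2/k'$.

For $f\in\cL_k(B)$, draw $k'$ whole blocks instead, and multiply their readouts by $k/k'$. The resulting layer $g$ itself satisfies (\ref{eq:var}), and $\E\|w'\|_2^2\le B^2/k'$. Apply Markov's inequality twice.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:rad}(a) and~\ref{th:controls}(b)]
Fix $S$. Suppose $\cF$ has covers in $\|\cdot\|_n$ with radii $\rho_0\ge\dots\ge\rho_J$ and log-sizes at most $H_0\le\dots\le H_J$. Let $\rho_{-1}\ge\max\{B,\rho_0\}$. Telescope from $0$ through the successive covers. The increments at level $t$ have norm at most $2\rho_{t-1}$, and there are at most $e^{2H_t}$ of them. Massart's finite class lemma gives the chaining bound
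\begin{equation}\label{eq:chain}
\widehat\Rad_S(\cF)\le\rho_J+4\sum_{t=0}^J\rho_{t-1}\sqrt{H_t/n}.
\end{equation}

Take $\cF=\cT_k(B)$ and $J=\lfloor\log_2K\rfloor$. For $t\le J$, apply Theorem~\ref{th:narrow}(a) with $k'=2^t$ and $\mu$ the empirical measure, and then Lemma~\ref{lem:cover}. This gives $\rho_t=8B2^{-t/4}$ and $H_t=Cdb2^t\log n$. The sum in (\ref{eq:chain}) is geometric, and is at most $CBK^{1/4}\sqrt{db\log n/n}$.

If $K=n/(db)$, the remainder is $\rho_J\le CBK^{-1/4}=CBK^{1/4}\sqrt{db/n}$. Otherwise $K=k$ and $m\le n$. In that case append one more level, the cover of $\cT_k(B)$ itself from Lemma~\ref{lem:cover}. It contributes $C\rho_J\sqrt{dbk\log n/n}$, which is of the required order, and leaves a remainder of at most $B/n$.

For the other two classes, use Theorem~\ref{th:controls}(a) and the inclusion $\cT^\infty_{k'}(B)\subseteq\cT_{k'}(B\sqrt b)$. Now $\rho_t=CB2^{-t/2}$, so each of the $O(\log n)$ levels contributes $CB\sqrt{db\log n/n}$. The remainder is handled in the same way.
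\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:minimax}(a) and~\ref{th:controls}(c)]
The assumptions give $\kappa\ge1$, $B\le n$ and $db\kappa\le n$. By Lemma~\ref{lem:cover}, Lemma~\ref{lem:mle} applies to $\cG=\cT_{\lceil\kappa\rceil}(2B)$ with $H=Cdb\kappa\log n$. Thus $\sqrt{H/n}\le C\Psi\sqrt{\log n}$. If $\kappa=k$, then $\cT_k(B)\subseteq\cG$. Otherwise, by Theorem~\ref{th:narrow}(a), every $f\in\cT_k(B)$ is within $6B\kappa^{-1/4}=6\Psi$ of $\cG$. This proves Theorem~\ref{th:minimax}(a).

For Theorem~\ref{th:controls}(c), argue in the same way with $\kappa=\min\{k,B\sqrt{n/(db)}\}$ and $\cG=\cF_{\lceil\kappa\rceil}(2B)$. Then $\sqrt{db\kappa/n}\le(B^2db/n)^{1/4}$. When $\kappa<k$, the narrowing error is at most $2B\kappa^{-1/2}=2(B^2db/n)^{1/4}$.
\end{proof}

\begin{lemma}[Covering at finite width]\label{lem:cover}
Let $n\ge4$ and $m=bk\le2n$. On any set of at most $2n$ inputs, $\cT_k(B)$ and $\cL_k(B)$ have covers in the maximum norm with radius $Bn^{-4}$ and log-size at most $Cdm\log n$.
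\end{lemma}

\begin{proof}
A family of $h$ linear forms on $\R^D$ has at most $(2h+1)^D$ sign patterns in $\{-,0,+\}^h$. The active sets on the inputs are determined by the signs of the at most $2nm^2$ forms $(\theta_j-\theta_{j'})\cdot x_i$ in $M\in\R^{dm}$. So there are at most $(4nm^2+1)^{dm}$ possibilities.

Fix the active sets. Each output is then a linear function, of norm at most $\sqrt k$, of $w$ (binary code) or of $(w_j\theta_j)_j\in\R^{dm}$ (value-passing code). This vector lies in a ball of radius $B/\sqrt k$. Cover that ball by $(3n^4)^{dm}$ balls of radius $Bn^{-4}/\sqrt k$.
\end{proof}

\begin{lemma}[Logistic fit]\label{lem:mle}
Suppose that on any set of at most $2n$ inputs, $\cG$ has a cover in the maximum norm with radius $1/n$ and log-size at most $H$, where $H\ge1$. Let $\hat f$ minimize the average loss $\log(1+e^{-yf(x)})$ over $\cG$ to within $1/n$. Then
\[
\E L(\hat f)-L^*\le C\sqrt{H/n}+2\inf_{g\in\cG}\|g-f^*\|_\mu.
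\]
\end{lemma}

\begin{proof}
We follow the standard likelihood argument \citep[e.g.,][]{zhang}. Condition on the inputs and fix a cover of $\cG$ on them. Let $\hat g$ be an element of the cover within $1/n$ of $\hat f$. Write $p_g$ for the likelihood of the labels under log-odds $g$, and put $p_*=p_{f^*}$ and $\eta=\eta_{f^*}$.

Two distributions at total variation distance $\tau$ have Hellinger affinity at most $\sqrt{1-\tau^2}\le e^{-\tau^2/2}$. Hence $\E\sqrt{p_g/p_*}\le\exp(-\frac n2\|\eta_g-\eta\|_n^2)$ for each fixed $g$. Summing over the cover,
\[
\E\exp\Big(\tfrac n2\|\eta_{\hat g}-\eta\|_n^2+\tfrac12\log\frac{p_{\hat g}}{p_*}\Big)\le e^H.
\]
The loss is $1$-Lipschitz, so $\log p_{\hat g}\ge\log p_g-2$ for every $g\in\cG$. Bernoulli distributions with log-odds $s$ and $t$ have KL divergence at most $(s-t)^2/8$. By Jensen's inequality, and then averaging over the inputs,
\begin{equation}\label{eq:insample}
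\E\|\eta_{\hat g}-\eta\|_n^2\le\frac{2H+2}{n}+\frac18\|g-f^*\|_\mu^2\qquad\text{for every }g\in\cG.
\end{equation}

Theorem~11.2 of \citet{gkkw} states that, for a class $\mathcal U$ of functions bounded by $1$ in absolute value and any $t>0$,
\[
\Pr\big(\exists h\in\mathcal U:\ \|h\|_\mu-2\|h\|_n>t\big)\le3\,\E\,\mathcal N_2\big(\tfrac{\sqrt2}{24}t,\mathcal U,X_1^{2n}\big)\,e^{-nt^2/288},
\]
where $\mathcal N_2$ is the empirical $L^2$ covering number on $2n$ i.i.d.\ inputs. Take $\mathcal U=\{\eta_g-\eta:g\in\cG\}$. For $t\ge17\sqrt{H/n}$ the covering number is at most $e^H$. Integrating the tail gives
\[
\E\|\eta_{\hat f}-\eta\|_\mu\le2\,\E\|\eta_{\hat f}-\eta\|_n+C\sqrt{H/n}.
\]
Combine this with (\ref{eq:insample}), with $\|\eta_{\hat f}-\eta_{\hat g}\|_n\le1/n$, and with the plug-in inequality $L(\hat f)-L^*\le2\|\eta_{\hat f}-\eta\|_\mu$.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

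We say that $\cF$ \emph{shatters} a finite set $X$ \emph{at scale} $\gamma$ if there are functions $f_\sigma\in\cF$, for $\sigma\in\{\pm1\}^X$, such that for every $x\in X$,
\[
\gamma\le\sigma_xf_\sigma(x)\le4\gamma,\qquad\text{and $f_\sigma(x)$ depends on $\sigma$ only through $\sigma_x$.}
\]
For $\cT_k(B)$, shrinking the readout then gives every smaller scale. The main construction is the following.

\begin{proposition}\label{prop:shatter}
Let $k\ge2$, $1\le\kappa\le k$ and $d\ge5+\log_2\kappa$. Then $\cT_k(B)$ shatters $N$ points at scale $cB\kappa^{-1/4}$, where $c\,db\kappa/\log^4(2\kappa)\le N\le db\kappa$.
\end{proposition}

\subsection{From shattering to the theorems}

\begin{lemma}\label{lem:reduce}
If $\cT_k(B)$ shatters $N\le n$ points at scale $\gamma$, then
\[
\Rad_n(\cT_k(B))\ge\frac\gamma2\sqrt{\frac Nn},\qquad \cE_n(\cT_k(B))\ge\frac1{16}\min\Big\{\gamma,\frac14\sqrt{\frac Nn}\Big\}.
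\]
\end{lemma}

\begin{proof}
Form a sample in which each point appears at least $\lfloor n/N\rfloor\ge n/(2N)$ times. Let $Z_x$ be the sum of the signs $\varepsilon_i$ at the copies of $x$. Khintchine's inequality gives $\E|Z_x|\ge\frac12\sqrt{n/N}$. Choosing $\sigma_x=\sign Z_x$ proves the first bound.

The second is Assouad's argument \citep{tsybakov}. Lower the scale to $\gamma'=\min\{\gamma,\frac14\sqrt{N/n}\}$. Let $\mu$ be uniform on the $N$ points, and let $f^*=f_\sigma$ with $\sigma$ uniformly random. Flipping one coordinate of $\sigma$ changes the log-odds at one point only, by at most $8\gamma'$. The two laws of the sample therefore have KL divergence at most $8n\gamma'^2/N\le1/2$, and total variation distance at most $1/2$. So any estimator predicts the wrong sign at each point with probability at least $1/4$. Each such mistake adds at least $\tanh(\gamma'/2)/N\ge\gamma'/(4N)$ to the excess risk.
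\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:rad}(b) and~\ref{th:minimax}(b)]
For the first, apply Proposition~\ref{prop:shatter} with $\kappa=K$. Then $N\le n$, and Lemma~\ref{lem:reduce} gives the claim. For the second, use the $\kappa$ of Theorem~\ref{th:minimax}. Again $N\le db\kappa\le n$. Moreover $B\kappa^{-1/4}\ge\Psi$ and $\sqrt{N/n}\ge c\Psi/\log^2(2\kappa)$, so Lemma~\ref{lem:reduce} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:narrow}(b)]
Apply Proposition~\ref{prop:shatter} with $\kappa=k$, and let $\mu$ be uniform on the $N\le dm$ shattered points. We count the patterns $(\mathbf 1[g(x)>0])_x$ produced by layers $g$ of width at most $m'\le m$.

There are $O(m'^2)$ choices of width and activation. The active sets are determined by the signs of at most $Nm'^2$ linear forms $\theta_j\cdot x$ and $(\theta_j-\theta_{j'})\cdot x$. Given the active sets, the $N$ outputs are linear forms in at most $dm'$ variables. By the sign pattern bound in the proof of Lemma~\ref{lem:cover}, there are at most $\exp(Cdm'\log(dm))$ patterns in total.

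If $m'\le cm/\log^5(dm)$ with $c$ small, this number is below $e^{N/8}$. A uniformly random $\sigma$ agrees with a given pattern on more than $3N/4$ points with probability at most $e^{-N/8}$. So some $\sigma$ disagrees with every pattern on at least $N/4$ points. For this $\sigma$, every $g$ has $\|f_\sigma-g\|_\mu\ge cBk^{-1/4}$.
\end{proof}

\subsection{The construction}

It has three steps. Slabs correlate with any weighting of a grid (Lemma~\ref{lem:slab}). Such correlation yields a vote with a margin (Lemma~\ref{lem:votes}). A top-$k$ layer turns that margin into output (Lemma~\ref{lem:reporters}).

\begin{lemma}[Slabs]\label{lem:slab}
Let $D,\ell\ge1$ be integers and $G=\{1,\dots,\ell\}^D$. For every $\alpha\in\R^G$ there is a slab $W=\{a:|\omega\cdot a-t|<1/2\}$, with no point of $G$ on its boundary, such that
\[
\Big|\sum_{a\in G\cap W}\alpha_a\Big|\ge\frac{\|\alpha\|_2}{8D\sqrt\ell}\ge\frac{\|\alpha\|_1}{u},\qquad u=8D\ell^{(D+1)/2}.
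\]
\end{lemma}

\begin{proof}
Assume $\alpha\ne0$. Let $\omega$ be uniform on $[-\pi,\pi]^D$, and put
\[
F_\omega(t)=\sum_a\alpha_a\mathbf 1[|\omega\cdot a-t|<1/2].
\]
This function vanishes outside an interval of length $\pi D(\ell-1)+1\le\pi D\ell$. Its Fourier transform at $\tau$ is $\hat\alpha(\tau\omega)\cdot2\sin(\tau/2)/\tau$, where $\hat\alpha(\zeta)=\sum_a\alpha_ae^{-i\zeta\cdot a}$.

Let $1\le|\tau|\le1+1/D$. Then $(2\sin(\tau/2)/\tau)^2\ge1/2$. The cube $\tau[-\pi,\pi]^D$ contains a period cell of $\hat\alpha$, so Parseval's identity gives
\[
\E|\hat\alpha(\tau\omega)|^2\ge|\tau|^{-D}\|\alpha\|_2^2\ge\|\alpha\|_2^2/e.
\]
These values of $\tau$ form a set of measure $2/D$. By Plancherel's theorem,
\[
\E\int F_\omega(t)^2\,dt\ge\frac1{2\pi}\cdot\frac2D\cdot\frac12\cdot\frac{\|\alpha\|_2^2}{e}=\frac{\|\alpha\|_2^2}{2\pi eD}.
\]
Since $2\pi^2e<64$, we have $F_\omega(t)^2>\|\alpha\|_2^2/(64D^2\ell)$ on a set of $(\omega,t)$ of positive measure. Almost every such slab has no grid point on its boundary. The second inequality is Cauchy--Schwarz.
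\end{proof}

\begin{lemma}[Votes]\label{lem:votes}
Let $G$ be a finite set, let $u\ge1$, and let $\mathcal H$ be a family of functions $G\to\{-1,0,1\}$. Suppose that for every $\alpha\in\R^G$ some $h\in\mathcal H$ has $\sum_a\alpha_ah(a)\ge\|\alpha\|_1/u$. Let $k\ge16u^2\log(2|G|)$, $q=\lfloor k/(4u)\rfloor$ and $P=k-q$. Then $k/(8u)\le q\le k/4$. Moreover, for every $\sigma\in\{\pm1\}^G$ there are $h_1,\dots,h_P\in\mathcal H$ such that $V=\sum_{t=1}^P(1+h_t)$ satisfies
\begin{equation}\label{eq:vote}
\sigma_a\,(P-V(a))\ge q\qquad\text{for all }a\in G.
\end{equation}
\end{lemma}

\begin{proof}
The bounds on $q$ hold because $k/(4u)\ge1$. Apply the hypothesis to $\alpha_a=-\sigma_ap_a$, for each probability vector $p$ on $G$. By the minimax theorem, there is a distribution on $\mathcal H$ with $\E[-\sigma_ah(a)]\ge1/u$ for all $a$. Draw $P\ge k/2$ functions from it independently. By Hoeffding's inequality, the bound $-\sigma_a\sum_th_t(a)\ge P/(2u)$ fails at a given $a$ with probability at most $e^{-P/(8u^2)}\le1/(2|G|)$. So some draw satisfies it at every $a$, and $P/(2u)\ge q$.
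\end{proof}

Let $W$ be a slab from Lemma~\ref{lem:slab}. On $G$, the function $1+\mathbf 1_W$ counts how many of the two affine functions $\frac12\pm(\omega\cdot a-t)$ are positive. The function $1-\mathbf 1_W$ counts the same for their negatives. So Lemmas~\ref{lem:slab} and~\ref{lem:votes}, with $\mathcal H=\{\pm\mathbf 1_W\}$, verify the hypothesis of the next lemma for the grid whenever $k\ge16u^2\log(2\ell^D)$.

\begin{lemma}[Reporters]\label{lem:reporters}
Let $1\le q\le k/2$ be an integer, $P=k-q$, and let $G\subset\R^D$ be finite. Suppose that for every $\sigma\in\{\pm1\}^G$ there are $2P$ affine functions, none vanishing at a point of $G$, such that the number $V(a)$ of them that are positive at $a$ satisfies (\ref{eq:vote}). Then $\cT_k(B)$ shatters $N$ points at scale $\frac B9\sqrt{q/k}$, where we may take
\[
N=|G|\ \text{ if }d\ge D+2,\qquad N=\Big\lfloor\frac b2\Big\rfloor\Big\lfloor\frac{d-3}{D+1}\Big\rfloor|G|\ \text{ if }d\ge D+4.
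\]
\end{lemma}

\begin{proof}
\emph{From scores to unit rows.} For $v\in\R^{d-1}$ and $\delta>0$, let $\theta(v)=(1,\delta v)/\sqrt{1+\delta^2\|v\|_2^2}$. At an input $x=(s,\beta\xi)$ with $s,\beta>0$,
\begin{equation}\label{eq:tilt}
\theta(v)\cdot x=s+\delta\beta\,v\cdot\xi+O(\delta^2).
\end{equation}
Call $v\cdot\xi$ the \emph{score} of the row. For finitely many $v$ and $x$, and for small $\delta$, every strict inequality between scores also holds between the pre-activations. The \emph{idle} row $(-1,0,\dots,0)$ ranks below all these rows.

\emph{The inputs.} Suppose $d\ge D+4$. Put $r=\lfloor b/2\rfloor$ and $p=\lfloor(d-3)/(D+1)\rfloor$, and view $\R^2\oplus(\R^{D+1})^p$ as a coordinate subspace of $\R^{d-1}$. Choose distinct unit vectors $\phi_1,\dots,\phi_r\in\R^2$. For $j\le r$, $i\le p$ and $a\in G$, let $\xi_{j,i,a}$ have $\phi_j$ in $\R^2$, have $(1,a)$ in the $i$th copy of $\R^{D+1}$, and be zero elsewhere. The inputs are
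\[
x_{j,i,a}=\Big(\frac12,\ \frac{\sqrt3}{2}\,\frac{\xi_{j,i,a}}{\|\xi_{j,i,a}\|_2}\Big).
\]
Let $\mathbf e$ have a $1$ in the first coordinate of each copy of $\R^{D+1}$ and zeros elsewhere. Then $\mathbf e\cdot\xi_{j,i,a}=1$, so the $rp|G|$ inputs are distinct.

\emph{The rows.} Fix a labeling $\sigma$ of the inputs. For each $(j,i)$, let $A^{j,i}_1,\dots,A^{j,i}_{2P}$ be the affine functions for the labeling $a\mapsto\sigma_{j,i,a}$. We use four kinds of units.
\begin{itemize}
\item There is one \emph{voter} for each $j\le r$ and $t\le2P$. Its vector $v$ has $\Lambda\phi_j$ in $\R^2$, and the coefficients of $A^{j,i}_t-\Lambda$ in the $i$th copy of $\R^{D+1}$. Its score at $\xi_{j',i,a}$ is $A^{j,i}_t(a)+\Lambda(\phi_j\cdot\phi_{j'}-1)$. We take $\Lambda$ so large that this is negative whenever $j'\ne j$.
\item There are $q$ \emph{reporters}, with $v=0$.
\item There are $q$ \emph{offset} units, with $v=\Lambda'\mathbf e$. Here $\Lambda'>0$ exceeds every voter score.
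\item The remaining units are idle. This is possible because $2q+2Pr\le2kr\le m$.
\end{itemize}
There are finitely many labelings, so we can use the same $\Lambda$, $\Lambda'$ and $\delta$ for all of them.

\emph{The active units.} The offset units rank first, so they are always active. At $x_{j,i,a}$, exactly $q+V(a)$ units rank strictly above the reporters, where $V$ is the count for $(j,i)$. All other non-reporters rank strictly below them. If the label is $+1$, then (\ref{eq:vote}) gives $q+V(a)\le k-q$, so every reporter is active. If it is $-1$, then $q+V(a)\ge k$, so no reporter is active.

\emph{The readout.} Let $\lambda=B/\sqrt{5qk}$. Give each reporter weight $2\lambda$, each offset unit weight $-\lambda$, and all other units weight $0$. Then $\|w\|_2=B/\sqrt k$. The binary layer outputs $\sigma_x\lambda q$.

In the value-passing layer, a reporter has pre-activation $1/2$. For small $\delta$, an offset unit has pre-activation $\rho(x)\in[1/2,3/4]$, which does not depend on $\sigma$. The output is $\lambda q(1-\rho(x))$ if $\sigma_x=1$, and $-\lambda q\rho(x)$ otherwise. For both codes the inputs are thus shattered at scale $\lambda q/4\ge\frac B9\sqrt{q/k}$.

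If only $d\ge D+2$, take $r=p=1$ and omit $\R^2$ and $\Lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shatter}]
For $D\ge1$ and $d\ge D+4$, the second value of $N$ in Lemma~\ref{lem:reporters} satisfies
\begin{equation}\label{eq:N}
\frac{db|G|}{30D}\le N\le\frac{db|G|}{4}.
\end{equation}

First let $2\le k<2^{13}$. Take $D=1$, $q=1$ and a single point $G$, and let all $2P$ affine functions equal the constant $-\sigma$. Then (\ref{eq:vote}) holds. Lemma~\ref{lem:reporters} and (\ref{eq:N}) give the claim, because $k$ and $\kappa$ are bounded.

Now let $k\ge2^{13}$. Let $D\ge1$ be the largest integer with $2^{12}D^32^D\le\max\{\kappa,2^{13}\}$. Then
\[
2^D\le2\kappa,\qquad c\kappa\le D^32^D\le C\kappa,\qquad d\ge D+4.
\]
Take the grid with $\ell=2$, so that $u^2=128D^22^D\le C\kappa$. We have $16u^2\log(2^{D+1})\le2^{12}D^32^D\le k$, so Lemmas~\ref{lem:slab}--\ref{lem:reporters} apply. They give shattering at scale at least $B/(9\sqrt{8u})\ge cB\kappa^{-1/4}$. By (\ref{eq:N}), $c\,db\kappa/D^4\le N\le db\kappa$. Finally, $D\le\log_2(2\kappa)$.
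\end{proof}

\subsection{Fixed dimension and uniform inputs}

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
Take $D=d-2\ge2$, and a grid with $\ell^D\le n$. Then $u^2\le64D^2n^{3/2}$, so $k\ge C_dn^2$ meets the condition of Lemma~\ref{lem:votes}. By Lemma~\ref{lem:reporters}, $\cT_k(B)$ shatters $N=\ell^D$ points at scale $c_d\ell^{-(D+1)/4}$. Now apply Lemma~\ref{lem:reduce}. The choice $\ell=\lfloor n^{1/D}\rfloor$ gives $\Rad_n\ge c_dn^{-(D+1)/(4D)}$. The choice $\ell=\lfloor n^{2/(3D+1)}\rfloor$ makes both the scale and $\sqrt{N/n}$ at least $c_dn^{-(D+1)/(6D+2)}$, which bounds $\cE_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:uniform}]
Write $x_i=(s_i,\beta_i\xi_i)$ with $\beta_i>0$. The $\xi_i$ are independent, uniform on $\Sph^{d-2}$, and independent of the $s_i$. By the standard bound on spherical caps, with probability at least $1-n^2e^{-(d-1)/8}\ge1/2$ we have $|\xi_i\cdot\xi_j|\le1/2$ for all $i\ne j$. Assume this event. Off it, we use $\widehat\Rad_S\ge0$.

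For a standard Gaussian vector $v$,
\[
\E[\sign(v\cdot\xi_i)\sign(v\cdot\xi_j)]=\tfrac2\pi\arcsin(\xi_i\cdot\xi_j)=\sum_{p\text{ odd}}c_p(\xi_i\cdot\xi_j)^p,\qquad c_p\ge cp^{-3/2}.
\]
Each matrix $((\xi_i\cdot\xi_j)^p)_{ij}$ is positive semidefinite. For $p\ge\log_2(2n)$ its eigenvalues are at least $1/2$, by Gershgorin's theorem. Summing over these $p$, we get for every $\alpha\in\R^n$
\[
\E\Big(\sum_i\alpha_i\sign(v\cdot\xi_i)\Big)^2\ge\frac{c\|\alpha\|_2^2}{\sqrt{\log n}}\ge\frac{c\|\alpha\|_1^2}{n\sqrt{\log n}}.
\]
So Lemma~\ref{lem:votes} applies with $u=C\sqrt n\log^{1/4}n$ to the functions $h(i)=\sign(v\cdot\xi_i)$, where $v$ ranges over vectors orthogonal to no $\xi_i$.

Let $I=\{i:s_i>0\}$. Put $\sigma_i=\varepsilon_i$ on $I$ and $\sigma_i=-1$ off $I$, and let $v_1,\dots,v_P$ be the resulting vectors. Build a layer from two copies of each $\theta(v_t)$, from $q$ reporters $\theta(0)$ with weight $B/\sqrt{kq}$, and from idle rows. All non-reporters have weight $0$. There is room for these rows, since $2P+q\le2k\le m$.

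By (\ref{eq:tilt}), for small $\delta$ and $i\in I$, exactly $V(i)$ units rank above the reporters at $x_i$, and no other unit ties with them. By (\ref{eq:vote}), $V(i)\le k-q$ if $\varepsilon_i=1$, and $V(i)\ge k$ otherwise. Hence $f(x_i)=B\sqrt{q/k}\,\mathbf 1[\varepsilon_i=1]$ on $I$. The layer does not depend on the signs outside $I$, so those terms have mean zero. Therefore
\[
\widehat\Rad_S(\cT_k(B))\ge\frac{|I|}{2n}B\sqrt{\frac qk}\ge\frac{|I|}{2n}\cdot\frac{B}{\sqrt{8u}}.
\]
Taking expectations, and using $\E|I|=n/2$ and the independence of $I$ from the $\xi_i$, completes the proof.
\end{proof}

\end{document}
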